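\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\hyp}{\operatorname{hyp}}
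\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title[Components of attainment boundaries]
{The Number of Components of an Attainment Boundary in Conic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how disconnected the set of linear objectives with finite unattained infimum can be.  Let $f$ be a finite convex function whose epigraph is described, with auxiliary variables, by $r$ linear matrix inequalities of order $n\geq2$, and put $D=rn(n+1)/2$.  The slopes $p$ for which $f-\ip{p}{\cdot}$ is bounded below but has no minimizer form at most $D^{O(D)}$ connected components.  For all $r$ and $n$ with $D$ sufficiently large, a probabilistic construction in dimension at most $D$ gives a function for which these slopes form a finite set of $D^{\Omega(D)}$ points.  The worst case is therefore $n^{\Theta(n^2)}$ for one semidefinite constraint of order $n$, and $r^{\Theta(r)}$ for $r$ three-dimensional second-order cones.  The extremal functions lie between $|x|$ and $\sqrt{1+|x|^2}$, and small inward tilts of their unattained slopes have the same minimizers as for $\sqrt{1+|x|^2}$.  The same sharp count holds for objectives that are copositive on the recession cone but unbounded below.  In contrast, for every finite radius $R$, the bounded objectives without a minimizer of norm at most $R$ form only $2^{O(D)}$ components.
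\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In linear programming, an objective that does not decrease along any recession direction has an optimal solution.  On a curved feasible set this implication can fail in two ways: the value may be $-\infty$, or it may be finite and unattained.  Nguyen \cite{N2026} describes both failures for the epigraph of a finite convex function $f$ through the sets
\[
  \cS_f:=\ran\partial f\ \subseteq\ \cB_f:=\dom f^*\ \subseteq\ \cC_f:=\overline{\dom f^*}.
\]
They consist of the slopes $p$ for which the objective $t-\ip{p}{x}$ on $\{t\geq f(x)\}$ is, respectively, solvable, bounded below, and copositive on the recession cone.  We write
\[
  \cA_f:=\cB_f\setminus\cS_f,
  \qquad
  \cG_f:=\cC_f\setminus\cB_f
\]
for the two gaps and call $\cA_f$ the \emph{attainment boundary}.

The quantitative results of \cite{N2026} give the rate at which minimizers escape when a slope in $\cA_f$ is tilted inward.  Their model is the second-order cone program with $f(x)=\sqrt{1+|x|^2}$, for which $\cA_f$ is the unit sphere and a tilt of size $\mu$ gives a minimizer with norm of order $\mu^{-1/2}$.  The global picture is equally simple in the other cases treated there.  For radial functions, and under the uniform expansion used for facewise selection, $\cA_f$ is either empty or the whole boundary of $\cC_f$; see Remark~\ref{rem:all-or-nothing}.  We ask how much of this global picture survives for a general conic program of given size, and we measure the answer by the number of connected components of $\cA_f$.

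Suppose that the epigraph of $f$ is described by $r$ linear matrix inequalities of order $n\geq2$.  Real coefficients and auxiliary variables are allowed, and the auxiliary variables carry no cost.  Let $D=rn(n+1)/2$ be the dimension of the underlying cone.  Our main result is that, as $D\to\infty$, the largest possible number of components of $\cA_f$ is
\[
  D^{\Theta(D)},
\]
with absolute constants in the exponent.  The same holds for $\cG_f$.  The upper bound is Theorem~\ref{thm:upper}, and the lower bound is Theorem~\ref{thm:lower}.  The functions in the lower bound for $\cA_f$ satisfy
\[
  |x|\leq f(x)\leq\sqrt{1+|x|^2},
\]
so they have the recession cone and the boundary values of the model above.  At each unattained slope, all sufficiently small inward tilts even have the same minimizers as in the model.  Yet $\cA_f$ is a finite set of $D^{\Omega(D)}$ points.  The dimension of these examples grows with $D$.

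The factor $\log D$ in $D^{D}=2^{D\log_2 D}$ separates nonattainment from the familiar counts in semidefinite programming.  The optimality conditions are a system of quadratic equations in $O(D)$ unknowns.  For this reason the algebraic degree of a program of order $n$, studied by Nie, Ranestad, and Sturmfels \cite{NRS2010}, is $2^{O(n^2)}$.  In the same way, Fawzi and Safey El Din \cite{FS2018} show that a convex body with a lift of order $n$ has at most $2^{n^2}$ vertices; see \cite{B2026} for recent work on polytopes.  Proposition~\ref{prop:truncation} gives a bound of this kind for hard truncation: for every $R$, the bounded objectives with no minimizer of norm at most $R$ form $2^{O(D)}$ components.  These sets decrease to $\cA_f$ as $R\to\infty$, but the bound does not pass to the limit.  A program of order $n$ can have $n^{\Omega(n^2)}$ isolated unattained objectives.

The lower bound rests on two observations.  First, at a boundary slope $p$, optimality can force the decision variables to perform a linear computation $\xi\mapsto M(p)\xi$ whose coefficients depend on $p$.  Nonattainment can then express that the \emph{whole matrix} $M(p)$ vanishes, at the cost of a single matrix--vector product.  The reason is that a subspace is nonzero exactly when it contains a lexicographically positive vector, and such vectors form a convex set.  We implement this with chains of square roots and squares of the kind used by Sturm \cite{S2000} and in Khachiyan's example \cite{PT2021}.  Second, there are matrix equations $M(p)=0$ that are cheap in this sense and have $D^{\Omega(D)}$ isolated real solutions.  We obtain them from random words in orthogonal matrices.  Counting real solutions by volume is the method of Shub and Smale \cite{SS1993} and of Edelman and Kostlan \cite{EK1995}, and the derivative of our word map is a sum of independent random conjugations, as in Hastings's quantum expanders \cite{H2007}.  The upper bound uses facial reduction \cite{BW1981}, in a normal form like that of Liu and Pataki \cite{LP2015}, followed by elimination of the certificates by linear algebra.

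Earlier work on the shape of these sets is mostly qualitative.  Rockafellar \cite[Section~23]{R1970} gives a subdifferential with nonconvex domain, and Moffat, Moursi, and Wang \cite{MMW2016} study which sets occur as domains or ranges of subdifferentials.  Netzer \cite{Ne2010} constructs semidefinite representations of convex sets with parts of the boundary removed.  Pataki \cite{P2007} and Jiang and Sturmfels \cite{JS2021} study the linear maps under which the image of a cone fails to be closed.  We know of no earlier estimate for the number of components of $\cA_f$ or $\cG_f$ in terms of the size of the program.

Section~\ref{sec:preliminaries} fixes notation and records the facts that we quote.  Section~\ref{sec:upper} proves the upper bounds.  Section~\ref{sec:realization} turns the vanishing of a linear computation into nonattainment, and Section~\ref{sec:words} constructs computations that vanish at many isolated points.  Section~\ref{sec:sharp} combines the two.

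\section{Convex-analytic and algebraic preliminaries}\label{sec:preliminaries}

All spaces are real, finite-dimensional, and Euclidean, and are identified with their duals.  We write $|x|$ for the Euclidean norm, $\norm{A}$ for the Frobenius norm, and $b_0(E)$ for the number of connected components of a set $E$.  The symmetric and positive semidefinite matrices of order $n$ are denoted by $\Sym^n$ and $\Sym^n_+$.  Constants in asymptotic notation are absolute.

Let $K=\Sym_+^{n_1}\times\dots\times\Sym_+^{n_r}$, so that $\dim K=\sum_i n_i(n_i+1)/2$.  A set $E$ has a \emph{$K$-lift} if
\[
  E=\pi(\{w:A(w)\in K\})
\]
for affine maps $\pi$ and $A$.  A function has a $K$-lift if its epigraph has one.  Linear equations may be added at no cost, because their solution set can be parametrized.  Affine images and preimages therefore have lifts over the same cone.  Small blocks may be placed on the diagonal of a larger one.  By choosing an affine right inverse of $\pi$, we may also write
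\begin{equation}\label{eq:lift-form}
  E=\{e\in\aff E:\widetilde A(e,w)\in K\text{ for some }w\}
\end{equation}
with $\widetilde A$ affine.

Lifts are stable under polarity; compare \cite{GPT2013}.  We need a version for arbitrary sets.  Put
\[
  E^\sharp:=\{(c,a):\ip{c}{e}\leq a\text{ for all }e\in E\}.
\]

\begin{lemma}\label{lem:polar}
If $E$ has a $K$-lift, then $E^\sharp$ has a $(K\times\R_+)$-lift.  If a finite convex function $f$ has a $K$-lift, then $f^*$ has a $(K\times\R_+)$-lift and $\dim\cB_f\leq\dim K$.
\end{lemma}

\begin{proof}
We may assume $E\neq\emptyset$.  Restrict $w$ to the affine hull of the feasible set, and compress each block of $A$ to its range at a relative interior point.  This gives a strictly feasible description whose blocks are no larger than before.  By conic duality \cite{BN2001}, the affine function $a-\ip{c}{\pi(w)}$ is nonnegative on the feasible set if and only if it equals $\ip{Y}{A(w)}+y_0$ identically, for some block-diagonal $Y\succeq0$ and some $y_0\geq0$.  This identity is a system of linear equations in $(c,a,Y,y_0)$, which proves the first assertion.

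The epigraph of $f^*$ is an affine section of $(\epi f)^\sharp$.  It contains no line, because $f$ is finite.  In its lift, the linear part of $\pi$ therefore vanishes on the kernel of the linear part of $A$.  Hence $\dim\cB_f+1=\dim\epi f^*\leq\dim K+1$.
\end{proof}

We use three published results.  A \emph{sign set} of a finite family of polynomials is a set obtained by prescribing the sign, in $\{-,0,+\}$, of each member.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F:milnor} A subset of $\R^k$ defined by polynomial equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{k-1}$ components \cite{M1964}.
\item\label{F:signs} The sign sets of $s$ polynomials of degree at most $\delta$ on $\R^k$ have in total at most
$\sum_{j=0}^k\binom sj4^j\delta(2\delta-1)^{k-1}\leq(10s\delta)^k$ components \cite{BPR2005}.
\item\label{F:crofton} Let $\Gamma$ be a compact $N$-dimensional submanifold of a unit sphere, and let $\sigma_N$ be the volume of the $N$-dimensional unit sphere.  A uniformly random linear subspace of codimension $N$ meets $\Gamma$ in $2\vol_N(\Gamma)/\sigma_N$ points on average.  This is the spherical Crofton formula; see \cite{Ho1993}.
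\end{enumerate}

\begin{remark}\label{rem:all-or-nothing}
In the radial case, \cite[Theorem~5.2]{N2026} assigns the same behavior to all boundary slopes.  In the facewise case, \cite[Assumption~4.1]{N2026} requires a finite recession function $f^\infty$ and an expansion
\[
  f(\rho u)=\rho f^\infty(u)+\gamma+\rho^{-\nu}(\kappa(u)+o(1))
  \qquad(\rho\to\infty)
\]
with $\kappa(u)>0$ in every direction $u$.  Since $f(\rho u)-\rho f^\infty(u)$ is nonincreasing in $\rho$, it follows that $f>f^\infty+\gamma$ everywhere.  If $p$ is a boundary point of $\cC_f$ with outer normal $u$, then $\ip{p}{\cdot}\leq f^\infty$ with equality at $u$.  Thus $f-\ip{p}{\cdot}$ has the unattained infimum $\gamma$, and $\cA_f$ is the whole boundary of $\cC_f$.
\end{remark}

\section{Counting components through facial reduction}\label{sec:upper}

Membership in either gap can be expressed by the infeasibility of two linear matrix inequalities.  A facial-reduction certificate for one block of order $n$ can contain about $n$ matrices, so treating its entries as variables would give only the bound $2^{O(n^3)}$.  We keep the change of basis as a variable and eliminate the rest.

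\begin{lemma}\label{lem:infeasible}
Let $\dim K=D$, and consider the system
\begin{equation}\label{eq:parametric-lmi}
  A_0(z)+\sum_iw_iA_i(z)\in K
\end{equation}
in the unknown $w$, where each $A_i$ is affine in a parameter $z$.  The set of $z$ for which \eqref{eq:parametric-lmi} is infeasible is a union of at most $(D+2)^{D+1}$ sets.  Each of them is the projection, along at most $2D+1$ additional variables, of a union of sign sets of $O(D^2)$ polynomials of degree $O(D)$.
\end{lemma}

\begin{proof}
View the elements of $K$ as block-diagonal matrices and append one block of order one.  Let $\mathcal M$ be the resulting space of symmetric block-diagonal matrices.  It has dimension $D+1$, and its elements have order $\nu\leq D+1$.  Let $L(z)\subseteq\mathcal M$ be spanned by $A_0(z)\oplus1$ and the matrices $A_i(z)\oplus0$, $i\geq1$.  Then \eqref{eq:parametric-lmi} is infeasible exactly when $M_{\nu\nu}=0$ for every positive semidefinite $M\in L(z)$.

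A \emph{labeling} is a map $\iota:\{1,\dots,\nu\}\to\{1,\dots,\nu+1\}$ with $\iota(\nu)\leq\nu$.  We claim that infeasibility is equivalent to the existence of a labeling $\iota$, an invertible block-diagonal matrix $Q$, and matrices $Y_1,\dots,Y_\nu\in\mathcal M$ orthogonal to $L(z)$, such that
\begin{equation}\label{eq:normal-form}
  (Q^\trans Y_jQ)_{ab}=
  \begin{cases}
    1,&a=b\text{ and }\iota(a)=j,\\
    0,&\text{otherwise},
  \end{cases}
  \qquad\text{whenever }\iota(a),\iota(b)\geq j.
\end{equation}

Suppose that such data exist, and let $QMQ^\trans\in L(z)$ with $M\succeq0$.  If the rows of $M$ with label less than $j$ vanish, then
\[
  0=\ip{Q^\trans Y_jQ}{M}=\sum_{\iota(a)=j}M_{aa},
\]
so the rows with label $j$ vanish as well.  By induction $M_{\nu\nu}=0$.  The last block has order one, so $(QMQ^\trans)_{\nu\nu}=0$.

Conversely, suppose that the system is infeasible.  Start with $Q=I$ and no labels.  At step $j$, let $J$ be the set of unlabeled indices, and assume that $\nu\in J$.  Consider the matrices $QMQ^\trans$ with $M\in\mathcal M$ supported and positive definite on $J\times J$.  They form a relatively open convex set disjoint from $L(z)$.  By \cite[Theorem~11.2]{R1970}, some $Y_j\in\mathcal M$ is orthogonal to $L(z)$ and has positive inner product with every element of this set.  The $J\times J$ submatrix of $Q^\trans Y_jQ$ is then positive semidefinite and nonzero.  Multiply $Q$ on the right by an invertible block-diagonal matrix acting only on $J$, so that this submatrix becomes diagonal with entries $0$ and $1$.  Give the label $j$ to the positions of the ones.  The conditions from earlier steps are preserved, because every entry that they prescribe in a row of $J$ is zero.  The index $\nu$ receives a label after at most $\nu$ steps.  Label the remaining indices $\nu+1$, and let the remaining $Y_j$ be zero.  This proves the claim.

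There are at most $(D+2)^{D+1}$ labelings, and $Q$ has at most $2D+1$ entries in its blocks.  Fix a labeling.  The existence of $Y_j$ means that a linear system $P_jy=h_j$ in $D+1$ unknowns is solvable, where the entries of $P_j$ and $h_j$ have degree at most two in $(z,Q)$.  This holds exactly when the Gram matrices $P_j^\trans P_j$ and $[P_j\ h_j]^\trans[P_j\ h_j]$ have equal rank.  These matrices have order at most $D+2$, and their ranks are determined by which coefficients of their characteristic polynomials vanish.  Taken over all $j$ and together with $\det Q$, these coefficients are $O(D^2)$ polynomials of degree $O(D)$ in $(z,Q)$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every finite convex function $f$ with a $K$-lift, where $D:=\dim K\geq2$, satisfies
\[
  b_0(\cA_f)\leq D^{CD},
  \qquad
  b_0(\cG_f)\leq D^{CD}.
\]
\end{theorem}

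\begin{proof}
Let $p$ range over $\aff\cB_f$, which has dimension at most $D$ by Lemma~\ref{lem:polar}.  Consider the following four systems with parameters $p$ and $v\in\R$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $t\geq f(x)$ and $\ip{p}{x}-t\geq v$, in the unknowns $(x,t)$;
\item $v'\geq f^*(p)$ and $v'<v$, in the unknown $v'$;
\item $v'\geq f^*(p)$, in the unknown $v'$;
\item $(x,t)\in\cB_f^\sharp$ and $\ip{p}{x}-t\geq1$, in the unknowns $(x,t)$.
\end{enumerate}
Systems (a) and (b) are both infeasible exactly when $f^*(p)=v$ and the supremum defining $f^*(p)$ is unattained.  So $\cA_f$ is the projection of the set of such pairs $(p,v)$.  System (c) is infeasible exactly when $p\notin\cB_f$.  By separation and homogeneity, system (d) is infeasible exactly when $p\in\cC_f$.

The inequality $v'<v$ holds if and only if
$\left(\begin{smallmatrix}v-v'&1\\1&w\end{smallmatrix}\right)\succeq0$ for some $w$.  By Lemma~\ref{lem:polar} and \eqref{eq:lift-form}, each of the four systems can thus be written in the form \eqref{eq:parametric-lmi}, over a cone of dimension $D+O(1)$.  Apply Lemma~\ref{lem:infeasible} to (a) and (b), or to (c) and (d), using separate additional variables for the two systems.  Each gap is then a union of $D^{O(D)}$ projections of unions of sign sets, each involving $O(D^2)$ polynomials of degree $O(D)$ in $O(D)$ variables.  Projection does not increase $b_0$, and $b_0$ is subadditive under unions.  The theorem follows from \ref{F:signs}.
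\end{proof}

At a finite decision budget no facial reduction is needed, and the count is smaller.  For $R>0$, put
\[
  \cA_f(R):=\{p\in\cB_f:f-\ip{p}{\cdot}\text{ has no global minimizer of norm at most }R\}.
\]
These sets decrease to $\cA_f$ as $R\to\infty$.

\begin{proposition}\label{prop:truncation}
If a finite convex function $f$ has a $K$-lift and $D=\dim K$, then $b_0(\cA_f(R))\leq2^{O(D)}$ for every $R>0$.
\end{proposition}

\begin{proof}
Fenchel duality gives
\[
  \min_{|x|\leq R}\{f(x)-\ip{p}{x}\}=\sup_q\{-f^*(q)-R|p-q|\}.
\]
Hence $p\in\cA_f(R)$ if and only if there are $x$, $q$, and real numbers $t,v,v',a,b$ with
\begin{gather*}
  t\geq f(x),\qquad v\geq f^*(p),\qquad v'\geq f^*(q),\\
  a^4=|p-q|^2,\qquad b^2\bigl(\ip{p}{x}-t-v'-Ra^2\bigr)=1.
\end{gather*}
Both $p$ and $q$ lie in $\aff\cB_f$.  We may take $x$ in the linear space parallel to $\aff\cB_f$, because $f(x)-\ip{p}{x}=\sup_{q'\in\cB_f}\{\ip{q'-p}{x}-f^*(q')\}$ depends only on the projection of $x$ onto that space.  Write each of the three epigraph conditions as $\widetilde A(e,w)=GG^\trans$ with $G$ block diagonal, using \eqref{eq:lift-form}.  Eliminating $w$ by linear algebra leaves quadratic equations in $(e,G)$.  Thus $\cA_f(R)$ is a projection of a set defined by equations of degree at most four in $O(D)$ variables, and \ref{F:milnor} applies.
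\end{proof}

\section{Prescribing the attainment boundary by a linear test}\label{sec:realization}

We now describe the sets that will be realized as attainment boundaries.  The following definition models a linear computation in which only the products involving $p$ are counted.

\begin{definition}\label{def:test}
Let $X\neq\{0\}$ be a Euclidean space with $\dim X\leq rm^2$.  A \emph{linear test of size $(r,m)$} on $X$ consists of linear maps $V_1,\dots,V_r:X\to\R^{m\times m}$ and a linear subspace
\[
  \cL\subseteq(\Sym^m\times\R^{m\times m})^r\times\R^s,
  \qquad 1\leq s\leq rm.
\]
Its \emph{output space} at $p\in X$ is
\[
  E(p):=\bigl\{y\in\R^s:\bigl((\Xi_i,V_i(p)\Xi_i)_{i},\,y\bigr)\in\cL
  \text{ for some }\Xi_1,\dots,\Xi_r\in\Sym^m\bigr\},
\]
and its \emph{null set} is $\cN:=\{p\in X:|p|=1,\ E(p)=\{0\}\}$.
\end{definition}

\begin{theorem}\label{thm:realization}
There is an absolute integer $C_1$ with the following property.  For every linear test of size $(r,m)$ on $X$, with null set $\cN$, there are finite convex functions $f$ and $g$ on $X$ with $(\Sym_+^{2m})^{C_1r}$-lifts such that:
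\begin{enumerate}[label=\textup{(\roman*)}]
\item $|x|\leq f(x)\leq\sqrt{1+|x|^2}$ for all $x$, and $\cA_f=\cN$.
\item Suppose that $\cN$ is finite.  Let $p\in\cN$, $\ip{h}{p}>0$, and $p_\mu:=p-\mu h$ with $0<\mu<\ip{h}{p}/|h|^2$.  Then $f-\ip{p_\mu}{\cdot}$ has minimum value $\sqrt{1-|p_\mu|^2}$ and the unique minimizer
\[
  x_\mu=\frac{p_\mu}{\sqrt{1-|p_\mu|^2}}.
\]
\item $\cC_g$ is the closed unit ball, and $\cG_g=\cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct $-f^*$ as a concave function $u$ on the unit ball that vanishes on the sphere.  Write $\Delta(q):=1-|q|^2$.

\emph{Step 1: normalization.}
Multiplying all $V_i$ by a small positive number, and changing $\cL$ accordingly, does not change $E(p)$.  We may therefore assume that the quadratic form $|q|^2-\sum_i\norm{V_i(q)}^2$ is nonnegative.  It is a sum of at most $\dim X\leq rm^2$ squares of linear forms.  Use these forms as the entries of $r$ further maps $V_i$, and impose no conditions on the corresponding pairs in $\cL$.  From now on $i$ ranges over $1,\dots,2r$, and
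\begin{equation}\label{eq:isometry}
  \sum_i\norm{V_i(q)}^2=|q|^2
  \qquad(q\in X).
\end{equation}

\emph{Step 2: the construction.}
Let $\Theta$ be the set of tuples $\theta$ consisting of matrices
\[
  G_i^\pm=\begin{pmatrix}A_i^\pm&(B_i^\pm)^\trans\\B_i^\pm&H_i^\pm\end{pmatrix}\in\Sym_+^{2m},
\]
a vector $y\in\R^s$, and numbers $b_0,\dots,b_s,c_0,\dots,c_{s+1}$, subject to
\begin{gather}
  \bigl((A_i^+-A_i^-,\,B_i^+-B_i^-)_i,\,y\bigr)\in\cL,
  \qquad
  \sum_{i,\pm}\tr A_i^\pm\leq1,\label{eq:theta-linear}\\
  b_0=0,\qquad b_j^2\leq y_j+b_{j-1}\quad(1\leq j\leq s),\label{eq:theta-roots}\\
  b_s,c_0\geq0,\qquad b_sc_0\geq2,\qquad c_j^2\leq c_{j+1}\quad(0\leq j\leq s).\label{eq:theta-squares}
\end{gather}
Put $\tau:=c_{s+1}\geq0$.  For $|q|\leq1$, define
\begin{align*}
  J_0(q,\theta)&:=\sum_{i,\pm}\Bigl(\tr\bigl([\,V_i(q)\ \ {-I}\,]\,G_i^\pm\,[\,V_i(q)\ \ {-I}\,]^\trans\bigr)
  +\Delta(q)\tr A_i^\pm\Bigr),\\
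  J(q,\theta)&:=J_0(q,\theta)+\Delta(q)\tau.
\end{align*}
Every term is nonnegative, and expansion gives
\begin{equation}\label{eq:J-expanded}
  J(q,\theta)=\sum_{i,\pm}\Bigl(\ip{V_i(q)^\trans V_i(q)+\Delta(q)I}{A_i^\pm}
  -2\ip{V_i(q)}{B_i^\pm}+\tr H_i^\pm\Bigr)+\Delta(q)\tau.
\end{equation}
By \eqref{eq:isometry} we have $V_i(q)^\trans V_i(q)\preceq|q|^2I$, so $J(\cdot,\theta)$ is a concave quadratic.  For a constant $\Lambda>0$ to be chosen in Step~5, set
\[
  u(q):=\min\Bigl\{\sqrt{\Delta(q)},\ \Lambda\inf_{\theta\in\Theta}J(q,\theta)\Bigr\},
  \qquad
  f(x):=\max_{|q|\leq1}\{\ip{q}{x}+u(q)\},
\]
with $\inf\emptyset=+\infty$.  The function $u$ is concave and upper semicontinuous on the ball.  Hence $f^*=-u$ on the ball and $f^*=+\infty$ outside it.  The bounds $0\leq u\leq\sqrt\Delta$ give $|x|\leq f(x)\leq\sqrt{1+|x|^2}$.  In particular, every unit slope has optimal value zero, and every slope in the open ball belongs to $\cS_f$.

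\emph{Step 3: the size of the lift.}
The set $\Theta$ is described by $4r$ blocks of order $2m$ and $O(s)$ blocks of order at most two.  Introduce matrices $N_i\succeq V_i(q)^\trans V_i(q)$, each through one Schur-complement block of order $2m$, and put $e:=1-\sum_i\tr N_i$.  By \eqref{eq:isometry},
\[
  \Delta(q)-e=\sum_i\tr\bigl(N_i-V_i(q)^\trans V_i(q)\bigr).
\]
Since $P\preceq(\tr P)I$ for $P\succeq0$, it follows that
\begin{equation}\label{eq:monotone}
  e\leq\Delta(q),
  \qquad
  N_i+eI\preceq V_i(q)^\trans V_i(q)+\Delta(q)I,
\end{equation}
with equality when $N_i=V_i(q)^\trans V_i(q)$ for all $i$.  Let $\widehat J(\theta)$ be the right-hand side of \eqref{eq:J-expanded} with $N_i$ in place of $V_i(q)^\trans V_i(q)$ and $e$ in place of $\Delta(q)$.  By \eqref{eq:monotone}, a pair $(q,a)$ belongs to $\hyp u:=\{(q,a):|q|\leq1,\ a\leq u(q)\}$ if and only if there are such matrices $N_i$ and a number $a'$ with
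\[
  a\leq a',\qquad (a')^2\leq e,\qquad a\leq\Lambda\widehat J(\theta)\quad\text{for all }\theta\in\Theta.
\]
The function $\widehat J$ is linear in $\theta$, with coefficients affine in $(q,(N_i)_i)$.  The last condition is thus an affine preimage of $\Theta^\sharp$.  Moreover, $\epi f$ is an affine section of $(\hyp u)^\sharp$.  By Lemma~\ref{lem:polar}, both $\hyp u$ and $\epi f$ have lifts with $O(r)$ blocks of order $2m$ and $O(s)$ blocks of order at most two.  Since $s\leq rm$, the small blocks fit into $O(r)$ blocks of order $2m$.

\emph{Step 4: attainment outside the null set.}
Let $|p|=1$ and $p\notin\cN$.  Choose $\bar y\in E(p)\setminus\{0\}$, together with matrices $\Xi_i$ as in Definition~\ref{def:test}.  After a change of sign, the first nonzero coordinate $\bar y_{j_0}$ is positive.  Write $\Xi_i=\Xi_i^+-\Xi_i^-$ with $\Xi_i^\pm\succeq0$.  For $\eps>0$, put
\[
  G_i^\pm:=\eps\begin{pmatrix}I\\V_i(p)\end{pmatrix}\Xi_i^\pm\begin{pmatrix}I\\V_i(p)\end{pmatrix}^{\!\trans},
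  \qquad
  y:=\eps\bar y,
  \qquad
  b_j:=\begin{cases}0,&j<j_0,\\ \sqrt{\eps\bar y_{j_0}},&j\geq j_0.\end{cases}
\]
Condition \eqref{eq:theta-linear} holds for small $\eps$.  Condition \eqref{eq:theta-roots} is an equality for $j\leq j_0$.  For $j>j_0$ it reads $\eps\bar y_{j_0}\leq\eps\bar y_j+\sqrt{\eps\bar y_{j_0}}$, which also holds for small $\eps$.  Fix such an $\eps$.  Since $b_s>0$, we can satisfy \eqref{eq:theta-squares} with $c_0:=2/b_s$ and $c_{j+1}:=c_j^2$.  For the resulting $\theta\in\Theta$,
\begin{align*}
  J(q,\theta)
  &\leq\sum_{i,\pm}\tr\bigl(V_i(q-p)A_i^\pm V_i(q-p)^\trans\bigr)+(1+\tau)\Delta(q)\\
  &\leq(1+\tau)\bigl(|q-p|^2+\Delta(q)\bigr)
  =2(1+\tau)\bigl(1-\ip{p}{q}\bigr).
\end{align*}
Hence there is $R_p>0$ such that
\begin{equation}\label{eq:finite-slope}
  u(q)\leq R_p\bigl(1-\ip{p}{q}\bigr)
  \qquad(|q|\leq1).
\end{equation}
This says that $f(R_pp)\leq R_p$.  The value zero is therefore attained at $x=R_pp$.

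\emph{Step 5: nonattainment on the null set.}
Let $p\in\cN$.  On $\cL$, the coordinate $y$ vanishes whenever $Z_i=V_i(p)\Xi_i$ for all $i$.  By linear algebra, there is $\kappa_p\geq1$ such that
\begin{equation}\label{eq:linear-bound}
  |y|^2\leq\kappa_p\sum_i\norm{Z_i-V_i(p)\Xi_i}^2
  \qquad\text{for all }\bigl((\Xi_i,Z_i)_i,y\bigr)\in\cL.
\end{equation}
Let $\theta\in\Theta$, and let $q$ satisfy
\begin{equation}\label{eq:tangent-ball}
  |q-p|^2\leq\Delta(q).
\end{equation}
Fix $i$ and a sign, and factor $G_i^\pm=FF^\trans$, where $F$ has upper half $F_1$ and lower half $F_2$.  Then $\norm{F_1}^2=\tr A_i^\pm\leq1$ and $B_i^\pm-V_i(p)A_i^\pm=(F_2-V_i(p)F_1)F_1^\trans$.  Consequently,
\begin{align*}
  \norm{B_i^\pm-V_i(p)A_i^\pm}^2
  &\leq\bigl(\norm{F_2-V_i(q)F_1}+|q-p|\,\norm{F_1}\bigr)^2\\
  &\leq2\bigl(\norm{F_2-V_i(q)F_1}^2+\Delta(q)\tr A_i^\pm\bigr).
\end{align*}
The last expression is twice the corresponding summand of $J_0(q,\theta)$.  Combining the two signs and using \eqref{eq:theta-linear} and \eqref{eq:linear-bound}, we obtain
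\begin{equation}\label{eq:y-small}
  |y|^2\leq4\kappa_pJ_0(q,\theta).
\end{equation}

If $|y|\geq1$, then $J(q,\theta)\geq1/(4\kappa_p)$.  Suppose that $|y|<1$.  Then \eqref{eq:theta-roots} gives $|b_j|\leq2|y|^{2^{-j}}$ by induction, because
$b_j^2\leq|y|+2|y|^{2^{-(j-1)}}\leq4|y|^{2^{-(j-1)}}$.
By \eqref{eq:theta-squares} we have $y\neq0$, $c_0\geq|y|^{-2^{-s}}$, and $\tau\geq c_0^{2^{s+1}}\geq|y|^{-2}$.  With \eqref{eq:y-small}, this yields
\[
  J(q,\theta)\geq\frac{|y|^2}{4\kappa_p}+\frac{\Delta(q)}{|y|^2}
  \geq\sqrt{\frac{\Delta(q)}{\kappa_p}}.
\]
In both cases $J(q,\theta)\geq\sqrt{\Delta(q)}/(4\kappa_p)$.  Hence
\begin{equation}\label{eq:root-lower}
  u(q)\geq\min\Bigl\{1,\frac{\Lambda}{4\kappa_p}\Bigr\}\sqrt{\Delta(q)}
  \qquad\text{whenever \eqref{eq:tangent-ball} holds.}
\end{equation}
The points $q=(1-\mu)p$ with $0<\mu\leq1$ satisfy \eqref{eq:tangent-ball}, so
\begin{equation}\label{eq:infinite-slope}
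  \frac{u((1-\mu)p)}{\mu}\longrightarrow\infty
  \qquad(\mu\downarrow0).
\end{equation}
A minimizer $x$ for the slope $p$ would satisfy $f(x)=\ip{p}{x}$, and thus $u((1-\mu)p)\leq\mu\ip{p}{x}$.  This contradicts \eqref{eq:infinite-slope}.  Part (i) follows, for any $\Lambda>0$.

If $\cN$ is finite, choose $\Lambda\geq4\kappa_p$ for all $p\in\cN$.  By \eqref{eq:root-lower}, $f^*(q)=-\sqrt{\Delta(q)}$ on each of the sets \eqref{eq:tangent-ball}.  For $q=p_\mu$, the inequality \eqref{eq:tangent-ball} is strict exactly when $\mu|h|^2<\ip{h}{p}$.  Thus $f^*=-\sqrt\Delta$ near $p_\mu$.  The minimum value is $-f^*(p_\mu)$ and the set of minimizers is $\partial f^*(p_\mu)$, which proves (ii).

\emph{Step 6: the second gap.}
The set
\[
  P:=\{(p,\eps):0\leq\eps\leq1,\ \ip{p}{q}+\eps u(q)\leq1\text{ for all }|q|\leq1\}
\]
is convex and compact, since $u\geq0$ forces $|p|\leq1$.  Therefore
\[
  \{(p,t):(p,\eps)\in P\text{ and }t\eps\geq1\text{ for some }\eps\}
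\]
is the epigraph of a closed convex function $\varphi\geq1$.  A point $p$ lies in $\dom\varphi$ exactly when $(p,\eps)\in P$ for some $\eps>0$.  For $|p|<1$ we may take $\eps=1-|p|$.  For $|p|=1$, such an $\eps$ exists if $p\notin\cN$, by \eqref{eq:finite-slope}, and does not exist if $p\in\cN$, by \eqref{eq:infinite-slope}.  So $\dom\varphi$ is the closed unit ball with $\cN$ removed.  The function $g:=\varphi^*$ is finite and has $g^*=\varphi$, which gives (iii).  The set $P$ is obtained from an affine section of $(\hyp u)^\sharp$ by adding two linear inequalities, and $\epi g$ is an affine section of $(\epi\varphi)^\sharp$.  By Step~3 and Lemma~\ref{lem:polar}, the function $g$ has a lift of the required size.
\end{proof}

The scalar case already shows that the attainment boundary of a second-order cone program can have any algebraic shape.

\begin{corollary}\label{cor:algebraic}
Every real algebraic subset of the unit sphere of $\R^d$ equals $\cA_f$ for some second-order-cone representable function $f$ with $|x|\leq f(x)\leq\sqrt{1+|x|^2}$.
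\end{corollary}

\begin{proof}
Write the set as $\{p:|p|=1,\ F(p)=0\}$ with $F$ a polynomial.  The number $y=F(p)\xi$ is obtained from a scalar $\xi$ by linear operations and finitely many multiplications by coordinates of $p$.  This is a linear test of size $(r,1)$ for some $r\geq d$, and $\Sym^2_+$ is linearly isomorphic to the three-dimensional second-order cone.
\end{proof}

\section{Large finite null sets from orthogonal words}\label{sec:words}

Fix integers $r,k\geq1$ and $m\geq2$, and put
\[
  N:=\frac{rm(m-1)}2,
  \qquad
  \ell:=m\lceil\sqrt r\,\rceil.
\]
Then $\ell\leq rm$, $\ell\leq2m\sqrt r$, and $\ell(\ell-1)/2\geq N$.  Choose a sequence $i(1),\dots,i(kr)$ in which each of $1,\dots,r$ occurs $k$ times.  Given $Q_1,\dots,Q_{kr}\in O(\ell)$, define for $V=(V_1,\dots,V_r)\in(\R^{m\times m})^r$ the word
\begin{equation}\label{eq:word}
  W(V):=Q_1(V_{i(1)}\oplus I_{\ell-m})\,Q_2(V_{i(2)}\oplus I_{\ell-m})\cdots Q_{kr}(V_{i(kr)}\oplus I_{\ell-m}).
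\end{equation}
Its rescaled graph
\[
  \Gamma:=\Bigl\{\Bigl(\frac{V}{\sqrt{2rm}},\frac{W(V)}{\sqrt{2\ell}}\Bigr):V\in O(m)^r\Bigr\}
\]
is a compact $N$-dimensional submanifold of the unit sphere of $(\R^{m\times m})^r\times\R^{\ell\times\ell}$.  The word stays bounded on $O(m)^r$, while its derivative is typically large in a fixed proportion of all directions.  This forces $\Gamma$ to have large volume.

\begin{proposition}\label{prop:many-points}
There is an absolute constant $c_0>0$ such that, for some choice of $Q_1,\dots,Q_{kr}$ and some linear subspace $X$ of codimension $N$, the set $\Gamma\cap X$ is finite and
\[
  \#(\Gamma\cap X)\geq(c_0k\sqrt r\,)^{N/24}.
\]
\end{proposition}

\begin{proof}
Choose the matrices $Q_a$ independently according to Haar measure on $O(\ell)$.

\emph{Step 1: the derivative.}
Fix $V\in O(m)^r$.  Let $\so(m)$ be the space of skew-symmetric matrices, with the Frobenius norm.  In the tangent direction $(\Omega_iV_i)_i$, where $\Omega\in\so(m)^r$, the derivative of $W$ is $(T\Omega)W(V)$, with
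\[
  T:=\sum_{a=1}^{kr}T_a,
  \qquad
  T_a\Omega:=U_a(\Omega_{i(a)}\oplus0)U_a^\trans\in\so(\ell).
\]
Here $U_a$ is the initial part of the product \eqref{eq:word} ending with $Q_a$.  Conditionally on $Q_1,\dots,Q_{a-1}$, the matrix $U_a$ is Haar distributed.  So the $U_a$ are independent and Haar distributed, and the law of $T$ does not depend on $V$.  The area formula gives
\begin{equation}\label{eq:area}
  \E\vol_N(\Gamma)
  =(2rm)^{-N/2}\vol_N(O(m)^r)\;
  \E\det\Bigl(I+\frac{rm}{\ell}T^*T\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: two moments.}
The matrix $\E T_a\Omega$ is skew-symmetric and commutes with $O(\ell)$, so $\E T_a=0$.  The operator $T_a^*T_a$ is the orthogonal projection onto the $i(a)$th summand of $\so(m)^r$.  Hence $\sum_aT_a^*T_a=kI$ and
\begin{equation}\label{eq:second-moment}
  \E\tr(T^*T)=kN.
\end{equation}
The operator $\Pi_a:=T_aT_a^*$ is an orthogonal projection of rank $N/r$ in $\so(\ell)$, a space of dimension $N':=\ell(\ell-1)/2\geq N$.  Its mean commutes with conjugation by every orthogonal matrix.  Diagonal sign matrices show that the mean is diagonal in the standard basis of $\so(\ell)$, and permutation matrices show that its diagonal is constant.  Thus $\E\Pi_a=\frac{N}{rN'}I$, and for $a\neq b$,
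\begin{equation}\label{eq:overlap}
  \E\norm{T_a^*T_b}^2=\E\tr(\Pi_a\Pi_b)=\frac{N^2}{r^2N'}\leq\frac N{r^2}.
\end{equation}
Now expand
\[
  \E\tr\bigl((T^*T)^2\bigr)=\sum_{a,b,c,d}\E\tr(T_a^*T_bT_c^*T_d).
\]
A term vanishes if some index occurs exactly once.  The terms with $a=b$ and $c=d$ sum to $k^2N$.  The remaining terms have $a=d\neq b=c$ or $a=c\neq b=d$.  There are at most $2(kr)^2$ of them, and each is at most $\E\norm{T_a^*T_b}^2$.  By \eqref{eq:overlap},
\begin{equation}\label{eq:fourth-moment}
  \E\tr\bigl((T^*T)^2\bigr)\leq3k^2N.
\end{equation}

\emph{Step 3: the Jacobian.}
Let $\lambda$ be chosen uniformly among the $N$ eigenvalues of the random operator $T^*T$.  By \eqref{eq:second-moment} and \eqref{eq:fourth-moment}, $\E\lambda=k$ and $\E\lambda^2\leq3k^2$.  The Paley--Zygmund inequality gives $\mathbb P(\lambda\geq k/2)\geq1/12$.  Since $rm/\ell\geq\sqrt r/2$, Jensen's inequality yields
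\begin{equation}\label{eq:jacobian}
  \E\det\Bigl(I+\frac{rm}{\ell}T^*T\Bigr)^{1/2}
  \geq\exp\Bigl(\frac N2\,\E\log\Bigl(1+\frac{rm}{\ell}\lambda\Bigr)\Bigr)
  \geq\Bigl(1+\frac{k\sqrt r}4\Bigr)^{N/24}.
\end{equation}

\emph{Step 4: a linear section.}
In the Frobenius metric, the volume of $O(m)$ is $2^{m(m-1)/4}\prod_{j=0}^{m-1}\sigma_j$, with $\sigma_0=2$.  For $1\leq j<m$, the $j$-dimensional unit sphere projects onto the unit ball of $\R^j$, which contains a cube of side $2/\sqrt j$.  So $\sigma_j\geq m^{-j/2}$, and $\vol_N(O(m)^r)\geq m^{-N/2}$.  Stirling's formula gives $\sigma_N\leq(C_0/N)^{N/2}$ with an absolute constant $C_0$.  Finally, $N\geq rm^2/4$.  By \eqref{eq:area} and \eqref{eq:jacobian}, some choice of the $Q_a$ satisfies
\[
  \frac{2\vol_N(\Gamma)}{\sigma_N}
  \geq\Bigl(\frac{N}{2C_0rm^2}\Bigr)^{N/2}\Bigl(\frac{k\sqrt r}4\Bigr)^{N/24}
  \geq(c_0k\sqrt r\,)^{N/24},
  \qquad c_0:=\frac{(8C_0)^{-12}}4.
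\]
By \ref{F:crofton}, the left-hand side is the mean of $\#(\Gamma\cap X)$ over subspaces $X$ of codimension $N$.  This mean is finite, so some subspace has a finite intersection with at least that many points.
\end{proof}

Evaluating the matrix $W(V)$ takes $kr$ matrix products.  Applying it to one vector takes only $kr$ matrix--vector products, and this is all that a linear test has to do.

\begin{lemma}\label{lem:encoding}
For every nonzero subspace $X$ of $(\R^{m\times m})^r\times\R^{\ell\times\ell}$, the set $\Gamma\cap X$ is the null set of a linear test on $X$ of size
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(7r,2m)$, if $k\leq m$;
\item $(28r,1)$, if $m=2$ and $k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write a point of $X$ as $p=(V/\sqrt{2rm},\,Y/\sqrt{2\ell})$, so that $V_1,\dots,V_r$ and $Y$ are linear in $p$.  For free vectors $\xi_0\in\R^\ell$ and $\xi_1,\dots,\xi_r\in\R^m$, consider
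\[
  y:=\bigl(W(V)\xi_0-Y\xi_0,\ V_1^\trans V_1\xi_1-\xi_1,\ \dots,\ V_r^\trans V_r\xi_r-\xi_r\bigr)\in\R^{\ell+rm}.
\]
This vector is zero for every input exactly when all $V_i$ are orthogonal and $Y=W(V)$, that is, when $p\in\Gamma$.

Compute $W(V)\xi_0$ from right to left, and cut $Y$ into $\lceil\sqrt r\,\rceil^2\leq4r$ blocks of order $m$.  Apart from linear operations with constant coefficients, the computation of $y$ uses the following products:
\begin{itemize}
\item each $V_i$ with $k$ vectors, for the word;
\item each $V_i$ and each $V_i^\trans$ with one vector, for orthogonality;
\item each block of $Y$ with one vector.
\end{itemize}
These are at most $7r$ groups.  In each group, one matrix $M(p)$ of order $m$, linear in $p$, multiplies at most $k$ vectors.  Treat the arguments and the results of all products as independent unknowns.  The rest of the computation is a homogeneous linear system in these unknowns, the inputs, and $y$.  Once each result is required to equal the corresponding product, the inputs determine all the unknowns in the order of the computation.

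If $k\leq m$, collect the arguments of a group in a square matrix $H$, padded with zero columns.  The identity
\[
  \begin{pmatrix}M(p)&0\\0&0\end{pmatrix}
  \begin{pmatrix}0&H\\H^\trans&0\end{pmatrix}
  =\begin{pmatrix}0&M(p)H\\0&0\end{pmatrix}
\]
expresses the group as one product with a symmetric matrix of order $2m$.  If $m=2$ and $k=1$, express each group instead by four scalar products.  In either case, let $\cL$ be the projection of the solution space of the linear system onto the arguments, the results, and $y$.  The bounds $\dim X\leq5rm^2$ and $\ell+rm\leq2rm$ give the size conditions of Definition~\ref{def:test}.
\end{proof}

\section{The sharp count}\label{sec:sharp}

We can now match Theorem~\ref{thm:upper} for every block order $n\geq2$.  For $n=1$ the epigraph is a polyhedron, and both gaps are empty.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $D_0$ with the following property.  Let $n\geq2$ and $r\geq1$, and suppose that $D:=rn(n+1)/2\geq D_0$.  Then there are a Euclidean space $X$ with $\dim X\leq D$, a finite subset $\cN$ of its unit sphere with
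\[
  \#\cN\geq D^{cD},
\]
and finite convex functions $f,g$ on $X$ with $(\Sym_+^n)^r$-lifts, such that
\[
  \cA_f=\cG_g=\cN,
  \qquad
  |x|\leq f(x)\leq\sqrt{1+|x|^2}.
\]
For $p\in\cN$, $\ip{h}{p}>0$, and $0<\mu<\ip{h}{p}/|h|^2$, the slope $p-\mu h$ has the same optimal value and the same unique minimizer $x_\mu$ for $f$ as for $\sqrt{1+|x|^2}$.  In particular, $|x_\mu|\sim(2\mu\ip{h}{p})^{-1/2}$ as $\mu\downarrow0$.
\end{theorem}

\begin{proof}
Let $C_1$ be the constant of Theorem~\ref{thm:realization}.  We apply Section~\ref{sec:words} with parameters $(r_1,m,k)$ in place of $(r,m,k)$.

If $n\geq56C_1$, take $r_1:=r$ and $k:=m:=\lfloor n/(28C_1)\rfloor\geq2$.  Lemma~\ref{lem:encoding}(i) and Theorem~\ref{thm:realization} give lifts with $7C_1r$ blocks of order $4m$.  Any $7C_1$ of these fit into one block of order $n$.

If $2\leq n<56C_1$, take $m:=2$, $k:=1$, and $r_1:=\lfloor r/(28C_1)\rfloor$, which is positive when $D_0$ is large.  Lemma~\ref{lem:encoding}(ii) and Theorem~\ref{thm:realization} give lifts with at most $r$ blocks of order two.

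In both cases, for large $D_0$ and an absolute constant $c_1>0$,
\[
  N=\frac{r_1m(m-1)}2\geq c_1D,
  \qquad
  k\sqrt{r_1}\geq c_1\sqrt D.
\]
Choose the word and the subspace $X$ by Proposition~\ref{prop:many-points}, and put $\cN:=\Gamma\cap X$.  Once $c_0c_1\sqrt D\geq D^{1/4}$, we obtain $\#\cN\geq D^{c_1D/96}$.  Since $\cB_f$ is the unit ball of $X$, Lemma~\ref{lem:polar} gives $\dim X\leq D$.  The remaining assertions are those of Theorem~\ref{thm:realization}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Among finite convex functions in any number of variables, the largest value of $b_0(\cA_f)$ is
\begin{enumerate}[label=\textup{(\roman*)}]
\item $n^{\Theta(n^2)}$ as $n\to\infty$, for lifts by one linear matrix inequality of order $n$;
\item $r^{\Theta(r)}$ as $r\to\infty$, for lifts by $r$ three-dimensional second-order cones.
\end{enumerate}
The same holds for $b_0(\cG_f)$.
\end{corollary}

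\begin{proof}
Apply Theorems~\ref{thm:upper} and \ref{thm:lower}, first with $r=1$ and then with $n=2$.
\end{proof}

The examples also show that no hard truncation separates the unattained objectives from one another.

\begin{corollary}\label{cor:no-resolution}
For sufficiently large $D$, the function $f$ of Theorem~\ref{thm:lower} has the following property.  For every $R>0$, some connected component of $\cA_f(R)$ contains at least $D^{cD/2}$ of the isolated points of $\cA_f$.
\end{corollary}

\begin{proof}
The set $\cA_f$ has at least $D^{cD}$ points.  By Proposition~\ref{prop:truncation}, they are distributed among $2^{O(D)}$ components of $\cA_f(R)$.
\end{proof}

\begin{remark}\label{rem:scope}
The constants in the exponents of Theorems~\ref{thm:upper} and \ref{thm:lower} are different, and we have not tried to optimize them.  The word and the subspace in Proposition~\ref{prop:many-points} are found by averaging, so the examples are not explicit.  They also use auxiliary variables that carry no cost.  We do not know whether $D^{\Omega(D)}$ components can occur when the epigraph is described without auxiliary variables.
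\end{remark}

\end{document}
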